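# Explicit versus Semi-Implicit Euler on Nonuniform Time Grids: Acceleration and Stability in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) showed that explicit and semi-implicit Euler, applied with a constant step to two matched Hessian-damped ODEs, produce the same momentum method. We ask how much of this equivalence remains when the ODEs are fixed and the steps vary arbitrarily below that constant. On smooth strongly convex functions with condition number $\kappa$, the answer depends on the ratio $\tau$ of the Hessian damping to the largest step, normalized so that Nesterov's method has $\tau\to1$.

For fixed $\tau>1/2$ and $\kappa\to\infty$, explicit Euler is accelerated on every grid throughout its constant-step stability range, with no loss in the leading constant of the rate per unit time. The same holds for semi-implicit Euler if and only if $\tau\ge1$. For smaller $\tau$, inserting short steps can make it diverge or cycle, and we determine its acceleration threshold asymptotically as $\tau\to1/2$ and as $\tau\to1$. When $\tau$ is held at $1/2$ and the other parameters are optimized, the worst-case rate over all grids is $\Theta(\kappa^{-1/2})$ for explicit Euler but $\Theta(\kappa^{-3/5})$ for semi-implicit Euler.

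## 1 Introduction

Many momentum methods can be read as numerical integrators of a damped mechanical system. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. Write $x^*$ for the minimizer and $\kappa=L/\mu$. Zhang et al. (2021) obtain heavy ball, Nesterov's method and quasi-hyperbolic momentum from one model:

$$\dot X=-m\nabla f(X)-nV,\qquad \dot V=\nabla f(X)-qV. \tag{GM-ODE}$$

Here $q$ is the friction and $m$ is the Hessian damping. A discretization is *accelerated* if it contracts by a factor $1-\Omega(\kappa^{-1/2})$ per step.

**Two integrators, one algorithm.** Acceleration has been attributed to semi-implicit, or symplectic, integration (Shi et al., 2019). Zhang et al. (2021, Lemma 2) challenged this view. With a constant step $h$, semi-implicit Euler (SIE) with parameters $(m,n,q)$ gives the same recursion for the positions as explicit Euler (EE) with parameters $(\tilde m,\tilde n,q)$, where

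$$\tilde m=m+hn,\qquad \tilde n=(1-qh)n. \tag{1}$$

We call these two schemes *twins*. Their Theorem 3 proves linear convergence when $nh\le m\le 1/(2Lh)$ and $qh\le1/2$, at an accelerated rate for suitable parameters. They conclude that neither integrator is better than the other.

**Sharp results for a constant step.** Goujaud et al. (2023) used planar cycles to show that heavy ball, the case $m=0$, does not accelerate. Pasechnyuk-Vilensky and Takáč (2026) treated the whole family. Put $\tau=m/(nh)$ and $\ell=nh^2L$. They show that acceleration requires $\tau\ge1/2$ in the limit $\kappa\to\infty$. They also show that it holds for $\tau>1/2$ and $\ell(1+2\tau)<4$, and they find the exact leading constant of the rate. The triple momentum method (Van Scoy et al., 2018) lies asymptotically at the corner $(\tau,\ell)=(1/2,2)$.

**Variable steps.** An integrator, unlike a momentum recursion, is defined on every time grid, and one would expect shorter steps to be harmless. For symplectic integrators of undamped systems this expectation is known to fail (Skeel, 1993; Calvo and Sanz-Serna, 1993). In optimization, Chen and Luo (2019) allow variable steps but adjust the damping to each step, while Even et al. (2021) obtain rates in expectation on Poisson grids. These results do not decide whether Euler integration of a fixed accelerated ODE stays accelerated on all grids.

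**Our contribution.** We determine how far the equivalence (1) extends to such grids. Explicit Euler keeps the entire constant-step acceleration region. Semi-implicit Euler keeps its full range of $\ell$ exactly when $nh\le m$. This hypothesis of Zhang et al., which can be weakened by a factor of two on uniform grids, is therefore sharp for the equivalence on general grids. At $m=nh/2$, the optimized rates of the two integrators differ by a power of $\kappa$, in favor of explicit Euler.

## 2 Summary of the results

A *grid of mesh $h$* is any sequence of steps $h_k\in(0,h]$. We always compare SIE with parameters $(m,n,q)$ to its EE twin (1), and we describe the pair by

$$\tau=\frac{m}{nh},\qquad \ell=nh^2L,\qquad \nu=nh^2\mu=\frac{\ell}{\kappa},\qquad \delta=qh .$$

Throughout, $n>0$, $\tau\ge1/2$ and $0<\delta\le1/2$.

Let $T_k=(h_0+\dots+h_{k-1})/h$ be the elapsed time in units of $h$, so that $T_k=k$ on the uniform grid. The *rate* $\Gamma$ of an integrator is the supremum of the $\gamma>0$ for which there is a constant $C$ with

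$$\|x_k-x^*\|+\|v_k\|\le Ce^{-\gamma T_k}\big(\|x_0-x^*\|+\|v_0\|\big)$$

for all $k$, all dimensions, all $f\in\mathcal F_{\mu,L}$, all initial states and all grids of mesh $h$. We set $\Gamma=0$ if no such $\gamma$ exists. The definition covers steps chosen adaptively.

A pair $(\tau,\ell)$ is *accelerated on every grid* if $\liminf_{\kappa\to\infty}\sqrt\kappa\,\sup_\delta\Gamma>0$. Let $\ell_{\rm EE}(\tau)$ and $\ell_{\rm SIE}(\tau)$ be the suprema of such $\ell$ for the two integrators. Define

$$\ell_+(\tau)=\frac4{1+2\tau},\qquad \ell_-(\tau)=\ell_+(\tau)\left(1-\frac{(1-\tau)_+^2}{\tau^2}\right).$$

Theorem 2, Corollary 7 and Theorem 8 give the following picture.

| | EE | SIE |
|---|---|---|
| Threshold for $\tau\ge1$ | $\ell_+$ | $\ell_+$ |
| Threshold for $1/2<\tau<1$ | $\ell_+$ | in $[\ell_-,\ell_+)$ |
| Threshold as $\tau\uparrow1$ | $\ell_+$ | $\ell_+\cdot\big(1-(1+o(1))(1-\tau)^2\big)$ |
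| Threshold as $\tau\downarrow1/2$ | $2-o(1)$ | $(16+o(1))(\tau-\frac12)$ |
| Best rate at a given $\tau\in[\frac12,1]$ | $\Theta(\kappa^{-1/2})$ | $\Theta\big(\sqrt{(2\tau-1)/\kappa}+\kappa^{-3/5}\big)$ |

## 3 Discretization on nonuniform grids

**Discretization schemes.** We use the two schemes of Zhang et al. (2021), with $h_k$ in place of the constant step:

$$\begin{aligned}
\text{EE:}\quad x_{k+1}&=x_k-h_k\big(\tilde m\nabla f(x_k)+\tilde nv_k\big), & v_{k+1}&=v_k+h_k\big(\nabla f(x_k)-qv_k\big),\\
\text{SIE:}\quad x_{k+1}&=x_k-h_k\big(m\nabla f(x_k)+nv_k\big), & v_{k+1}&=v_k+h_k\big(\nabla f(x_{k+1})-qv_k\big).
\end{aligned}$$

Translate so that $x^*=0$ and $f(0)=0$. Put $F=nh^2f\in\mathcal F_{\nu,\ell}$, $u=-nhv$, $a=h_k/h\in(0,1]$ and $\beta=1-\delta$. With $G=\nabla F(x)$ and $G^+=\nabla F(x^+)$, one step reads

$$x^+=x+a\big(\beta u-(1+\tau)G\big),\qquad u^+=(1-a\delta)u-aG, \tag{EE}$$

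$$x^+=x+a(u-\tau G),\qquad u^+=(1-a\delta)u-aG^+. \tag{SIE}$$

A step with $a=1$ is called *full*. Each rate depends only on $(\tau,\delta,\nu,\ell)$ and is nonincreasing in $\ell$, since a larger $\ell$ gives a larger function class. Hence, for each $\tau$, the accelerated values of $\ell$ form an interval starting at $0$.

**A basic inequality.** Every convex $\ell$-smooth function $H$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$H(x)\ge H(y)+\langle\nabla H(y),x-y\rangle+\tfrac1{2\ell}\|\nabla H(x)-\nabla H(y)\|^2. \tag{2}$$

Suppose also that $H$ has minimum value $0$ at the origin, and let $g=\nabla H(x)$. Then (2) gives $\|g\|^2\le2\ell H(x)$, $\|g\|^2\le\ell\langle g,x\rangle$ and $H(x)\le\langle g,x\rangle$.

> **Lemma 1 (Limits imposed by quadratics).** Let $\Gamma$ be the rate of either integrator. If $\ell\ge\ell_+(\tau)$, then $\Gamma=0$. If $(1+\tau)\nu\le1/4$, then
> $$\Gamma\le4(1+\tau)\min\{\sqrt\nu,\ \nu/\delta\}.$$

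*Proof.* For $F=\lambda x^2/2$, a full step of either scheme has characteristic polynomial
$$(z-1)(z-\beta)+\lambda\big((1+\tau)z-\beta\tau\big).$$
For $\lambda=\ell\ge\ell_+$, its value at $-1$ is at most $-2\delta/(1+2\tau)<0$, so it has a root below $-1$.

For $\lambda=\nu$, write the roots as $1-y_1$ and $1-y_2$ with $|y_1|\le|y_2|$. Then $y_1y_2=\nu(1+\tau\delta)$ and $y_1+y_2\ge\delta$. Thus $|y_1|\le\sqrt{(1+\tau)\nu}\le1/2$ and $|y_1|\le2(1+\tau)\nu/\delta$. Finally, $\Gamma\le-\log(1-|y_1|)\le2|y_1|$. ∎

## 4 Acceleration on every grid

We take the friction $q=\theta\sqrt{n\mu}$, that is, $\delta=\theta\sqrt\nu$. Define

$$c(\theta)=\begin{cases}\theta/3,&0<\theta\le3/\sqrt2,\\[2pt] \big(\theta-\sqrt{\theta^2-4}\big)/2,&\theta\ge3/\sqrt2.\end{cases}$$

Every $c\in(0,c(\theta))$ satisfies $3c<\theta$ and $c(\theta-c)<1$.

For fixed $\tau>1/2$ and $\ell<\ell_+(\tau)$, the worst-case rate on the uniform grid alone is $(c(\theta)+o(1))\sqrt{\ell/\kappa}$ (Pasechnyuk-Vilensky and Takáč, 2026, Theorem 2.6). So the constant $c(\theta)$ below cannot be improved. Our proofs do not use their theorem.

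### 4.1 Explicit Euler loses nothing

> **Theorem 2 (EE on every grid).**
>
> (a) Fix $\tau>1/2$, $0<\ell<\ell_+(\tau)$ and $\theta>0$, and let $\delta=\theta\sqrt\nu$. As $\kappa\to\infty$,
> $$\Gamma_{\rm EE}\ge(c(\theta)-o(1))\sqrt{\ell/\kappa}.$$
> Consequently $\ell_{\rm EE}(\tau)=\ell_+(\tau)$.
>
> (b) If $\tau\in[1/2,1]$, $\kappa\ge8$, $\ell=1/2$ and $\delta=2\sqrt\nu$, then $\Gamma_{\rm EE}\ge1/(4\sqrt\kappa)$.

*Proof sketch.* A short EE step is a convex combination of the identity and a full step. It therefore suffices to find an energy that is convex in the state and contracts under a full step. This is the principle behind strong-stability-preserving integrators (Shu and Osher, 1988).

The sharp constant-step energies of Van Scoy et al. (2018) and Cyrus et al. (2018) subtract a squared gradient norm from the objective, and such an expression need not be convex. We replace it by a supremum of shifted tangent planes. The resulting energy is convex and still covers the whole stability range. Appendix A has the full proof.

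### 4.2 Semi-implicit Euler is accelerated, given enough damping

A short SIE step is not an average of the identity and a full step, so a different argument is needed.

> **Theorem 3 (SIE on every grid).** Fix $\tau>1/2$, $0<\ell<\ell_-(\tau)$ and $\theta>0$, and let $\delta=\theta\sqrt\nu$. As $\kappa\to\infty$,
> $$\Gamma_{\rm SIE}\ge(c(\theta)-o(1))\sqrt{\ell/\kappa}.$$

*Proof sketch.* We add two correction terms to the continuous-time energy of Aujol et al. (2022). The dissipation per unit time is then a quadratic form in the gradient and its difference quotient, and the matrix of this form is affine in the step. Only the endpoints $a=0$ and $a=1$ need to be checked. Appendix B has the full proof.

**Comparison with the constant-step guarantee.** Theorem 3 of Zhang et al. (2021) assumes $\tau\ge1$, $\tau\ell\le1/2$ and a uniform grid. For $\tau\ge1$ we have $\ell_-=\ell_+$. For large $\kappa$, acceleration thus extends to all grids and up to the stability limit.

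## 5 Behavior under weak Hessian damping

### 5.1 Short steps can cause divergence

Call $(\tau,\ell)$ *linearly unstable* if there are $\delta_0>0$ and a periodic grid on which, for every $\delta\le\delta_0$, SIE has an exponentially growing trajectory for $F=\ell x^2/2$. The mechanism is the step-size resonance that Skeel (1993) found without damping. The next lemma shows that no Hessian damping below $\tau=1$ removes it entirely.

> **Lemma 4 (Divergence on a quadratic).** The following pairs are linearly unstable.
>
> (a) For each $\tau\in(1/2,1)$, all $(\tau,\ell)$ with $\ell$ sufficiently close to $\ell_+(\tau)$.
>
> (b) For each $b\in(0,1)$, the pairs with $\ell=\ell_+(\tau)\big(1-b(1-\tau)^2\big)$ and $\tau<1$ sufficiently close to $1$.
>
> (c) All pairs sufficiently close to $(1/2,2)$, on the grid $h,h/4,h,h/4,\dots$

*Proof.* At $\delta=0$, a step acts on $(x,u)$ by the matrix
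$$M(a)=\begin{pmatrix}1-a\tau\ell&a\\-a\ell(1-a\tau\ell)&1-a^2\ell\end{pmatrix},\qquad\text{with}\quad A:=M'(0)=\begin{pmatrix}-\tau\ell&1\\-\ell&0\end{pmatrix}.$$
Let
$$D(t)=\det\big(I+e^{tA}M(1)\big)=1+\operatorname{tr}\big(e^{tA}M(1)\big)+e^{-\tau\ell t}(1-\tau\ell).$$
If $D(t)<0$ for some $t>0$, then $e^{tA}M(1)$ has an eigenvalue below $-1$. The determinant stays negative when $e^{tA}$ is replaced by $M(t/J)^J$ with $J$ large, and then when $\delta$ is made slightly positive. So $D(t)<0$ implies linear instability. Direct computation gives
$$D(0)=4-\ell(1+2\tau),\qquad D'(0)=-\ell\big(2(1-\tau)+\tau D(0)\big).$$

(a) At $\ell=\ell_+$ we have $D(0)=0$ and $D'(0)<0$. Hence $D(t)<0$ for a small $t>0$, and this persists for nearby $\ell$.

(b) At $(\tau,\ell)=(1,4/3)$ we have $\operatorname{tr}M(1)=-2/3$ and $\operatorname{tr}(AM(1))=-4/9$. Using $A^2=-\tau\ell A-\ell I$, we get $D''(0)=8/9$ at that point. Along the stated curve, therefore,
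$$D\big(3(1-\tau)\big)=(4b-8+4)(1-\tau)^2+O\big((1-\tau)^3\big)<0 .$$

(c) At $(1/2,2)$, the matrix $M(1/4)M(1)$ has eigenvalues $0$ and $-5/4$. The claim follows by continuity. ∎

> **Corollary 5 (A nearly optimal scheme with a divergent twin).** For every $c<1$ and all sufficiently large $\kappa$, there are twins such that $\Gamma_{\rm EE}\ge c/\sqrt\kappa$, while SIE has a divergent trajectory for $f(x)=Lx^2/2$ on the grid $h,h/4,h,h/4,\dots$

*Proof.* Take $\theta=3/\sqrt2$, so that $c(\theta)=1/\sqrt2$. Choose $\tau>1/2$ and $\ell<\ell_+(\tau)$ close to $(1/2,2)$. Apply Theorem 2(a) and Lemma 4(c). ∎

No first-order method has a dimension-free asymptotic distance factor better than $1-\kappa^{-1/2}$ (Drori and Taylor, 2022), so the constant $1$ is the best possible.

### 5.2 Short steps can cause cycles far below the stability limit

Near $\tau=1/2$, a nonlinear obstruction appears even for very small $\ell$.

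> **Theorem 6 (Cycles).** For each $b\in(0,1/16)$ there are $\ell_1,c_1\in(0,1)$ and an integer $J$ with the following property. Suppose that
> $$\ell\le\ell_1,\qquad \tfrac12\le\tau\le\tfrac12+b\ell,\qquad \delta\le c_1\ell^3,\qquad \nu\le\ell^5 .$$
> Then SIE has a nonconstant periodic trajectory for some $F\in\mathcal F_{\nu,\ell}$ on $\mathbb R^2$, on a grid that repeats $J$ equal short steps followed by one full step.

*Proof sketch.* As in Goujaud et al. (2023), the trajectory rotates around the minimizer, and the objective is recovered by convex interpolation (Taylor et al., 2017). The new ingredient is a pulsation of the gradient. Its norm grows by a fraction $\ell/4$ during the full step and returns during the short steps. Each repetition leaves an energy surplus of about $\ell/16-(\tau-1/2)$, which pays for the friction. Appendix C has the full proof.

> **Corollary 7 (The threshold of SIE).** For $\tau>1/2$ we have $\ell_-(\tau)\le\ell_{\rm SIE}(\tau)\le\ell_+(\tau)$, and
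> $$\ell_{\rm SIE}(\tau)=\ell_{\rm EE}(\tau)\iff\tau\ge1 .$$
> Moreover,
> $$\lim_{\tau\downarrow1/2}\frac{\ell_{\rm SIE}(\tau)}{\tau-1/2}=16,\qquad \lim_{\tau\uparrow1}\frac{1-\ell_{\rm SIE}(\tau)/\ell_+(\tau)}{(1-\tau)^2}=1 .$$

*Proof.* The two bounds follow from Theorem 3 and Lemma 1. They coincide for $\tau\ge1$, and both limits hold with $\ell_-$ in place of $\ell_{\rm SIE}$. Only upper bounds remain to be shown.

Fix $(\tau,\ell)$. Suppose there is $\delta_0>0$ such that $\Gamma_{\rm SIE}=0$ for all $\delta\le\delta_0$ and all large $\kappa$. Lemma 1, applied to $\delta>\delta_0$, then gives $\sup_\delta\Gamma_{\rm SIE}=O(1/\kappa)$. Hence $\ell_{\rm SIE}(\tau)\le\ell$.

By Lemma 4(a), this gives $\ell_{\rm SIE}<\ell_+$ for $\tau<1$. Lemma 4(b), with $b\uparrow1$, gives the second limit. Theorem 6, with $\ell=(\tau-1/2)/b$ and $b\uparrow1/16$, gives the first. ∎

### 5.3 The price of weak damping

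One can try to suppress the cycles by decreasing $\ell$ or increasing the friction. The last theorem determines what these remedies achieve.

> **Theorem 8 (Optimal rates).** There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\tau\in[1/2,1]$,
> $$\sup_{\ell,\delta}\Gamma_{\rm EE}=\Theta\big(\kappa^{-1/2}\big),\qquad \sup_{\ell,\delta}\Gamma_{\rm SIE}=\Theta\left(\sqrt{\frac{2\tau-1}{\kappa}}+\kappa^{-3/5}\right).$$
> The suprema are over $\ell>0$ and $0<\delta\le1/2$, and the implied constants are absolute.

*Proof sketch.* At $\tau=1/2$, avoiding the cycles requires friction of order at least $\ell^3$. The best friction for the slowest quadratic mode has order $\sqrt{\ell/\kappa}$. The two balance at $\ell\approx\kappa^{-1/5}$, which gives the rate $\kappa^{-3/5}$. For the matching guarantee, we use an energy whose gradient correction is active only when the gradient is large. Appendix D has the full proof.

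**Time versus gradient evaluations.** The obstructions in Theorem 8 use only the uniform grid and the grid of Theorem 6 with an absolute $J$. On these grids $T_k=\Theta(k)$ as $k\to\infty$, so the separation also holds per gradient evaluation.

## 6 Conclusion

Beyond uniform grids, explicit and semi-implicit Euler have the same acceleration threshold precisely when the Hessian damping is at least that of Nesterov's method. Between half of that damping and all of it, explicit Euler is strictly more robust.

The comparison is made at a given $\tau$. SIE can be repaired by halving the mesh for the same ODE, which doubles $\tau$ and halves the time covered by a full step. Our counterexamples use a chosen initial velocity and concern the version of SIE in Section 3. We have not determined the exact value of $\ell_{\rm SIE}(\tau)$ for $1/2<\tau<1$.

---

# Appendix: Proofs

Auxiliary notation is local to each section, except that Appendix D uses the notation of Appendix B.

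## A Proof for Theorem 2

Let $0<\gamma\le\delta/3$ and put
$$r=1-\gamma,\qquad \alpha=\frac{\delta-\gamma}{r},\qquad \sigma=1+\alpha\tau,\qquad \nu_0=\frac{\alpha\gamma}{\sigma},$$
$$\rho=(1-\alpha)(1-\tau\nu_0),\qquad \tau'=\frac{\tau}{1-\tau\nu_0}.$$
Then $0<\alpha<\delta$, $\tau\nu_0<1$ and $r(1-\alpha)=\beta$. Since $\beta\le1-3\gamma\le r^3$, we also have $0<\rho\le r^2$.

We first show that $\Gamma_{\rm EE}\ge\gamma-\gamma^2/2$ whenever
$$\nu_0<\nu\qquad\text{and}\qquad \frac{\sigma}{2r}+\sqrt\rho\,\Big|\tau'-\frac1\ell\Big|<\frac1\ell. \tag{3}$$
By the second condition, we can choose $t>0$ with
$$\frac\sigma{2r}+\frac{(\tau'-1/\ell)^2}{2t}+\frac{\rho t}2\le\frac1\ell. \tag{4}$$

**Coordinates.** Let $H=F-\frac{\nu_0}2\|\cdot\|^2$. This function is $\ell$-smooth and $(\nu-\nu_0)$-strongly convex. Write $g=\nabla H(x)$, and make the invertible linear change of variables
$$z=\alpha x+(1-\alpha)u,\qquad w=\frac{x-u}{1-\tau\nu_0}.$$
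Then $x=z+\rho w$. A full EE step gives $x^+-u^+=x-\tau G$ and $z^+=\alpha x+\beta u-\sigma G$. Equivalently,
$$w^+=x-\tau'g,\qquad z^+=rz-\sigma g. \tag{5}$$

**A convex potential.** Define
$$\Phi(w)=\sup_y\Big\{H(y)+\langle\nabla H(y),w-y\rangle+\tfrac12\big(\tfrac1\ell-t\big)\|\nabla H(y)\|^2\Big\}.$$
This is a supremum of affine functions of $w$, so it is convex. By (2), for any $x$ the expression in braces is at most
$$H(x)-\tfrac1{2\ell}\|g\|^2+\langle\nabla H(y),\,w-x+g/\ell\rangle-\tfrac t2\|\nabla H(y)\|^2 .$$
Therefore, for all $w$ and $x$,
$$\Phi(w)\le H(x)-\tfrac1{2\ell}\|g\|^2+\tfrac1{2t}\|w-x+g/\ell\|^2. \tag{6}$$

Taking $x=0$ gives $\Phi(w)\le\|w\|^2/(2t)$. For a lower bound, take $y=w/(2+t\ell)$ in the definition. Since $w-y=(1+t\ell)y$ and $\|\nabla H(y)\|^2\le\ell\langle\nabla H(y),y\rangle$, we get
$$\Phi(w)\ge\langle\nabla H(y),y\rangle\ge\frac{\nu-\nu_0}{(2+t\ell)^2}\|w\|^2 .$$
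Thus the energy
$$\mathcal E=\Phi(w)+\frac{\|z\|^2}{2r\sigma}$$
is convex in $(x,u)$. It is comparable to $\|x\|^2+\|u\|^2$, with constants independent of $F$ and of the dimension.

**A full step.** The definition of $\Phi$ and inequality (2) give, respectively,
$$\Phi(w)\ge H(x)+\langle g,w-x\rangle+\tfrac12\big(\tfrac1\ell-t\big)\|g\|^2,\qquad 0\ge H(x)-\langle g,x\rangle+\tfrac1{2\ell}\|g\|^2 .$$
Combine them with weights $\rho$ and $1-\rho$:
$$\rho\Phi(w)\ge H(x)-\langle g,z\rangle+\tfrac12\big(\tfrac1\ell-\rho t\big)\|g\|^2 .$$
Apply (6) to $w^+$, and then use (4):
$$\begin{aligned}\Phi(w^+)&\le\rho\Phi(w)+\langle g,z\rangle-\Big(\frac1\ell-\frac{\rho t}2-\frac{(\tau'-1/\ell)^2}{2t}\Big)\|g\|^2\\ &\le\rho\Phi(w)+\langle g,z\rangle-\frac{\sigma}{2r}\|g\|^2 .\end{aligned}$$
By (5),
$$\frac{\|z^+\|^2}{2r\sigma}=r^2\frac{\|z\|^2}{2r\sigma}-\langle g,z\rangle+\frac\sigma{2r}\|g\|^2 .$$
Adding these two relations and using $\rho\le r^2$ yields $\mathcal E^+\le r^2\mathcal E$.

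**Arbitrary steps.** A step of length $a$ is the average of the identity and the full step, with weights $1-a$ and $a$. Convexity gives $\mathcal E^+\le(1-a(1-r^2))\mathcal E$. Hence $\mathcal E_k\le e^{-(1-r^2)T_k}\mathcal E_0$, which proves $\Gamma_{\rm EE}\ge\gamma-\gamma^2/2$.

**Part (a).** Take $\gamma=c\sqrt\nu$ with $0<c<c(\theta)$. As $\kappa\to\infty$, we have $\nu_0/\nu\to c(\theta-c)<1$. The second condition in (3) tends to
$$\tfrac12+|\tau-1/\ell|<1/\ell ,$$
which says exactly that $\tau>1/2$ and $\ell<\ell_+(\tau)$. So (3) holds for large $\kappa$, and we let $c\uparrow c(\theta)$. Lemma 1 gives $\ell_{\rm EE}\le\ell_+$.

**Part (b).** Take $\gamma=\delta/4\le1/8$. Then $\alpha=3\gamma/r$ and $\nu_0<\delta\gamma=\nu\le1/16$, so $\tau\le\tau'\le2$. The left side of the second condition in (3) is at most
$$\frac{1+\alpha\tau}{2r}+\Big(1-\frac\alpha2\Big)(2-\tau).$$
This expression decreases in $\tau$. At $\tau=1/2$ it is at most $2+\alpha(\frac16+\frac27-\frac34)<2=1/\ell$. Thus (3) holds, and
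$$\Gamma_{\rm EE}\ge\frac{15}{16}\gamma=\frac{15}{32\sqrt{2\kappa}}\ge\frac1{4\sqrt\kappa}.\qquad∎$$

## B Proof for Theorem 3

Fix $0<c<c(\theta)$. Put $\varepsilon=\sqrt\nu\le1$, $\gamma=c\varepsilon$ and $\alpha=\delta-\gamma\ge2\gamma$. Define
$$H=F-\frac{\alpha\gamma}2\|\cdot\|^2,\qquad g=\nabla H(x),\qquad z=u+\alpha x,\qquad W=H(x)+\tfrac12\|z\|^2 .$$
The function $H$ is $\ell$-smooth and strongly convex with modulus $(1-c(\theta-c))\varepsilon^2$. Hence $\|u\|$, $\|z\|$ and $\varepsilon\|x\|$ are all $O(\sqrt W)$.

For an SIE step of length $a$, write
$$P=g^+,\qquad Q=\frac{g^+-g}{a},\qquad N=\|P\|+\|Q\|.$$
Thus $g=P-aQ$ and $\|g\|\le N$. The symbol $\mathcal R$ denotes any quantity with
$$|\mathcal R|\le C\big(\varepsilon N^2+\varepsilon N\sqrt W+\varepsilon^2W\big),$$
where $C$ depends only on $\theta$, $c$ and an upper bound for $\tau$. In particular, $C$ does not depend on $a$ or $\ell$.

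> **Lemma 9 (One SIE step).** For every $\tau\ge1/2$ and $a\in(0,1]$,
> $$\frac{W^+-W}{a}\le-2\gamma W-\Big(\tau-\frac a2\Big)\|P\|^2+a\tau\langle P,Q\rangle-\frac a{2\ell}\|Q\|^2+\mathcal R, \tag{7}$$
> $$\frac{\langle g^+,u^+\rangle-\langle g,u\rangle}{a}\ge\frac{\|Q\|^2}\ell+\tau\langle Q,P-aQ\rangle-\|P\|^2+\mathcal R. \tag{8}$$

*Proof.* Let $w=(x^+-x)/a=u-\tau g-\tau\alpha\gamma x$. Then $w=u-\tau g+O(\varepsilon\sqrt W)$ and $\|w\|=O(\sqrt W+N)$. The scheme gives
$$z^+=z-a(P+\gamma z+E),\qquad E=a\alpha\gamma w+\alpha\tau G=O\big(\varepsilon N+\varepsilon^2\sqrt W\big).$$
Expanding the square,
$$\frac{\|z^+\|^2-\|z\|^2}{2a}=-\langle P,u\rangle-\alpha\langle P,x\rangle-\gamma\|z\|^2+\frac a2\|P\|^2+\mathcal R .$$
By convexity, $\langle P,x^+\rangle\ge H(x^+)\ge H(x)+a\langle g,w\rangle$. Hence $\alpha\langle P,x\rangle\ge\alpha H(x)+\mathcal R$. By (2),
$$\frac{H(x^+)-H(x)}a\le\langle P,w\rangle-\frac a{2\ell}\|Q\|^2=\langle P,u\rangle-\tau\langle P,P-aQ\rangle-\frac a{2\ell}\|Q\|^2+\mathcal R .$$
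Adding these estimates and using $\alpha\ge2\gamma$ proves (7).

The left side of (8) equals
$$\langle Q,u\rangle-\langle P,\,P+\delta u+\alpha\gamma x^+\rangle=\langle Q,w\rangle+\tau\langle Q,g\rangle-\|P\|^2+\mathcal R .$$
Applying (2) in both directions gives $\langle Q,w\rangle\ge\|Q\|^2/\ell$. This proves (8). ∎

**The energy.** Now fix $\tau>1/2$ and $\ell<\ell_-(\tau)$. Put
$$\eta=\frac{2\tau-1}4,\qquad \eta'=\frac{2\tau+1}4,\qquad \tau_0=\min\{\tau,1\},\qquad b=\tau_0\eta',$$
and define
$$\mathcal E=W-\eta\langle g,u\rangle-\frac{b-\eta\tau}2\|g\|^2 .$$
We have $\gamma(\mathcal E-W)=\mathcal R$ and
$$\frac{\|g^+\|^2-\|g\|^2}{2a}=\langle P,Q\rangle-\frac a2\|Q\|^2.$$
Lemma 9 therefore gives
$$\frac{\mathcal E^+-\mathcal E}a\le-2\gamma\mathcal E-B_a(P,Q)+\mathcal R, \tag{9}$$
where
$$B_a=\Big(\eta'-\frac a2\Big)\|P\|^2+(b-a\tau)\langle P,Q\rangle+\Big(\frac\eta\ell+\frac a2\Big(\frac1\ell-\eta\tau-b\Big)\Big)\|Q\|^2 .$$

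**Positivity of the dissipation.** Let $\lambda=\ell\eta'=\ell/\ell_+$. The coefficients of $\|P\|^2$ in $B_0$ and $B_1$ are $\eta'$ and $\eta$, both positive. The $2\times2$ matrices of these forms satisfy
$$4\det B_0=\eta'^2\Big(\frac{2\tau-1}\lambda-\tau_0^2\Big),\qquad 4\det B_1=\eta'^2\Big((2\tau-1)\Big(\frac1\lambda-1\Big)-(1-\tau_0)^2\Big).$$
For $\tau\le1$ the two expressions coincide. They are positive exactly when $\lambda<(2\tau-1)/\tau^2$, that is, when $\ell<\ell_-$. For $\tau\ge1$ both are positive because $\lambda<1$.

Since $B_a=(1-a)B_0+aB_1$, there is $c_0>0$ with $B_a\ge c_0N^2$ for all $a\in[0,1]$.

**Positivity of the energy.** Since $\langle g,x\rangle\ge0$, we have $\langle g,u\rangle\le\langle g,z\rangle$. Also $H(x)\ge\|g\|^2/(2\ell)$. So, for $s\in[0,1]$,
$$\mathcal E-sW\ge(1-s)\Big(\frac{\|g\|^2}{2\ell}+\frac{\|z\|^2}2\Big)-\eta\langle g,z\rangle-\frac{b-\eta\tau}2\|g\|^2 .$$
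At $s=0$ the right side equals
$$\tfrac12\|z-\eta g\|^2+\tfrac12\big(1/\ell+\eta\eta'-b\big)\|g\|^2 .$$
This form is positive definite, because $\det B_0>0$ gives $b<2\sqrt{\eta\eta'/\ell}\le1/\ell+\eta\eta'$. Hence $\mathcal E\ge sW$ for some $s>0$ independent of $\varepsilon$. Also $\mathcal E=O(W)$, since $\|g\|^2\le2\ell W$.

**Conclusion.** For small $\varepsilon$, Young's inequality gives $-c_0N^2+\mathcal R\le C'\varepsilon^2\mathcal E$. Then (9) becomes
$$\mathcal E^+\le\big(1-a(2\gamma-C'\varepsilon^2)\big)\mathcal E .$$
For fixed parameters, $\mathcal E$ is comparable to $\|x\|^2+\|u\|^2$ uniformly in $F$. Thus $\Gamma_{\rm SIE}\ge c\varepsilon-O(\varepsilon^2)$, and we let $c\uparrow c(\theta)$. ∎

## C Proof for Theorem 6

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle y,y'\rangle=\operatorname{Re}(y\overline{y'})$. Write $\Delta y_k=y_{k+1}-y_k$. Fix
$$p=\tfrac13\big(\tfrac1{16}-b\big),\qquad J=\lceil1/p\rceil,\qquad c_1=p^3,\qquad S=\tfrac1{16}+p,\qquad \chi=-\tfrac14+\mathrm i\,p(1-p).$$
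All estimates are for $\ell\to0$, with constants depending only on $b$. They are uniform in the admissible $\tau$, $\delta$ and $\nu$.

Let $K=\lceil2\pi/(p\ell)\rceil$ and $\omega=2\pi/K=p\ell+O(\ell^2)$. Divide the indices $k\in\mathbb Z$ into consecutive *blocks* of length $J+1$, one of which is $\{0,\dots,J\}$.

**Step 1: the trajectory.** Use the $(J+1)$-periodic grid with $a_j=S\ell/J$ for $0\le j<J$ and $a_J=1$. Prescribe the gradients
$$G_j=1+\ell\chi j/J\quad(0\le j\le J),\qquad G_{k+J+1}=e^{\mathrm i\omega}G_k .$$
With these gradients, (SIE) is a linear recursion. We look for a solution that rotates by $e^{\mathrm i\omega}$ from one block to the next.

The condition $u_{J+1}=e^{\mathrm i\omega}u_0$ has the form
$$\big(e^{\mathrm i\omega}-1+O(\ell^3)\big)u_0=-1+O(\ell),$$
so it determines $u_0$. The condition on $x_0$ is
$$(e^{\mathrm i\omega}-1)x_0=\sum_{j=0}^Ja_j(u_j-\tau G_j).$$
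The resulting sequence has period $K(J+1)$. For $0\le j\le J+1$ it satisfies
$$u_j=\frac{\mathrm i}{p\ell}+O(1),\qquad x_j=\omega^{-2}(1+O(\ell)).$$

It remains to find $F\in\mathcal F_{\nu,\ell}$ with $\nabla F(x_k)=G_k$. Set
$$\xi_k=x_k-G_k/\ell,\qquad g_k=G_k-\nu x_k=G_k+O(\ell^3).$$
We will construct a convex function that has subgradient $g_k$ at $\xi_k$.

**Step 2: nearby increments make acute angles.** Put
$$\chi'=\mathrm ip-\chi=\tfrac14+\mathrm ip^2,\qquad \zeta=\mathrm iS/p-\chi=\tfrac14+\mathrm i\big(S/p-p(1-p)\big).$$
For the short steps, $0\le j<J$,
$$\Delta g_j=\frac\ell J\big(\chi+O(\ell)\big),\qquad \Delta\xi_j=\frac1J\big(\zeta+O(\ell)\big).$$
For the full step,
$$\Delta g_J=\ell\big(\chi'+O(\ell)\big),\qquad \Delta\xi_J=\frac1{p\ell}\big(\mathrm i+O(\ell)\big).$$
The products $\langle\chi,\mathrm i\rangle$, $\langle\chi',\mathrm i\rangle$ and $\langle\chi',\zeta\rangle$ are positive by inspection. Since $p<1/48$, so is
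$$\langle\chi,\zeta\rangle=S(1-p)-\tfrac1{16}-p^2(1-p)^2\ge\tfrac{15}{16}p-2p^2 .$$
These four strict inequalities survive small rotations. Hence there is $\vartheta_0\in(0,\pi)$, independent of $\ell$, such that for small $\ell$
$$\langle\Delta g_j,\Delta\xi_k\rangle>0\quad\text{whenever the blocks of $j$ and $k$ are at most $\vartheta_0/\omega$ apart.} \tag{10}$$
We also record that $\langle\Delta g_J,\Delta\xi_J\rangle=p+O(\ell)$.

**Step 3: the energy surplus.** Let
$$\mathcal A=\sum_{j=0}^J\langle g_{j+1},\Delta\xi_j\rangle .$$
Replacing $g_{j+1}$ by $G_{j+1}$ changes $\mathcal A$ by $O(\ell^2)$. Squaring the velocity update, and using $\delta|u_j|=O(\ell^2)$, gives
$$a_j\langle G_{j+1},u_j\rangle=\tfrac12\big(|u_j|^2-|u_{j+1}|^2\big)+\tfrac12a_j^2|G_{j+1}|^2-a_j\delta|u_j|^2+O(\ell^2).$$
We also have
$$\Delta\xi_j=a_j(u_j-\tau G_j)-\Delta G_j/\ell,\qquad 2\langle G_{j+1},\Delta G_j\rangle=|G_{j+1}|^2-|G_j|^2+|\Delta G_j|^2 .$$
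The differences of squared norms sum to zero over a block, so
$$\mathcal A=\sum_{j=0}^J\Big(\frac{a_j^2}2|G_{j+1}|^2-a_j\tau\langle G_j,G_{j+1}\rangle-\frac{|\Delta G_j|^2}{2\ell}\Big)-\delta\sum_{j=0}^Ja_j|u_j|^2+O(\ell^2).$$
Here $|G_{J+1}|=1$ and $\langle G_J,G_{J+1}\rangle=1-\ell/4+O(\ell^2)$. Up to $O(\ell^2)$, the contributions are as follows.

- The full step contributes $-(\tau-\frac12)+\frac\ell8-\frac\ell2(\frac1{16}+p^4)$ to the first sum.
- The short steps together contribute $-\frac{S\ell}2-\frac{\ell|\chi|^2}{2J}$.
- The friction contributes $-\delta/(p\ell)^2$, which lies in $[-p\ell,0]$.

Therefore $\mathcal A=O(\ell)$, and
$$\mathcal A\ge\big(\tfrac1{16}-b-2p\big)\ell-O(\ell^2)=p\ell-O(\ell^2)>0 .$$
It follows that $\lambda:=\mathcal A/\langle\Delta g_J,\Delta\xi_J\rangle$ lies in $(0,1)$ for small $\ell$.

**Step 4: function values.** Put $\bar g_k=g_{k+1}$ on short steps and $\bar g_k=g_{k+1}-\lambda\Delta g_k$ on full steps. Define $\phi_0=0$ and $\Delta\phi_k=\langle\bar g_k,\Delta\xi_k\rangle$. By the choice of $\lambda$, these increments sum to zero over each block. So $\phi_k$ is $(J+1)$-periodic, and $\phi_k=O(1/\ell)$. We claim that
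$$\phi_j-\phi_i-\langle g_i,\xi_j-\xi_i\rangle\ge0\qquad\text{for all } i,j. \tag{11}$$
By periodicity, we may assume that the blocks of $i$ and $j$ are $\vartheta/\omega$ apart, with $0\le\vartheta\le\pi$.

Suppose $\vartheta\le\vartheta_0$. The left side of (11) equals
$$\sum_{k=i}^{j-1}\langle\bar g_k-g_i,\Delta\xi_k\rangle\quad\text{if } j\ge i,\qquad\qquad \sum_{k=j}^{i-1}\langle g_i-\bar g_k,\Delta\xi_k\rangle\quad\text{if } j<i .$$
Each $\bar g_k$ lies on the segment $[g_k,g_{k+1}]$. So in every term, the first vector is a nonnegative combination of increments $\Delta g$ with indices between $i$ and $j$. All terms are nonnegative by (10).

Suppose $\vartheta>\vartheta_0$. Then
$$\langle g_i,\xi_i-\xi_j\rangle=\omega^{-2}\big(1-\cos\vartheta+O(\ell)\big),$$
which dominates $|\phi_j-\phi_i|=O(1/\ell)$. This proves (11).

**Step 5: the objective.** Let
$$\phi(y)=\max_k\{\phi_k+\langle g_k,y-\xi_k\rangle\},$$
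a maximum of finitely many affine functions. By (11), $g_k\in\partial\phi(\xi_k)$. With $s=\ell/(\ell-\nu)$, define
$$F(x)=\frac\nu2|x|^2+\min_y\Big\{s\,\phi(y/s)+\frac{\ell-\nu}2|x-y|^2\Big\}.$$
The second term is the Moreau envelope of a convex function, so it is convex and $(\ell-\nu)$-smooth. Thus $F\in\mathcal F_{\nu,\ell}$.

Since $(\ell-\nu)(x_k-s\xi_k)=g_k$, the minimum at $x=x_k$ is attained at $y=s\xi_k$. Hence $\nabla F(x_k)=\nu x_k+g_k=G_k$. The sequence of Step 1 is therefore a nonconstant periodic SIE trajectory for $F$. ∎

## D Proof for Theorem 8

All constants in this section are absolute. By Lemma 1, a positive rate requires $\ell<2$. For large $\kappa$, the same lemma then gives, for both integrators,
$$\Gamma\le8\min\Big\{\sqrt{\ell/\kappa},\ \frac{\ell}{\kappa\delta}\Big\}. \tag{12}$$
Together with Theorem 2(b), this proves the statement for EE.

**No tuning of SIE is faster.** Take $\ell_1$ and $c_1$ from Theorem 6 with $b=1/32$. Suppose $\Gamma_{\rm SIE}>0$, and let $\ell'=\ell_1\ell/2\le\min\{\ell,\ell_1\}$. A cycle for a function in $\mathcal F_{\nu,\ell'}\subset\mathcal F_{\nu,\ell}$ would force $\Gamma_{\rm SIE}=0$. So one of the hypotheses of Theorem 6 fails at $\ell'$.

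- If $\tau-\frac12>\ell'/32$, then $\ell=O(2\tau-1)$, and (12) gives $\Gamma_{\rm SIE}=O\big(\sqrt{(2\tau-1)/\kappa}\big)$.
- If $\nu>\ell'^5$, then $\ell=O(\kappa^{-1/4})$, and (12) gives $\Gamma_{\rm SIE}=O(\kappa^{-5/8})=O(\kappa^{-3/5})$.
- If $\delta>c_1\ell'^3$, then (12) gives $\Gamma_{\rm SIE}=O\big(\min\{\sqrt{\ell/\kappa},\,1/(\kappa\ell^2)\}\big)=O(\kappa^{-3/5})$.

**A tuning that attains the bound.** Use the notation of Appendix B with $\theta=2$ and $c=1/2$. Choose
$$\ell=\ell_0\max\{2\tau-1,\ \kappa^{-1/5}\},$$
where $\ell_0\le1/16$ is a small constant. Then $\varepsilon\le\sqrt\ell\le1/4$, so $\delta=2\varepsilon$ is admissible. Since $\gamma=\frac12\sqrt{\ell/\kappa}$, it suffices to show $\Gamma_{\rm SIE}=\Omega(\gamma)$.

Smoothness gives
$$\|g\|^2\le2\ell W,\qquad \|Q\|\le\ell\|u-\tau G\|\le C_1\ell\sqrt W. \tag{13}$$
Hence $N=O(\sqrt{\ell W})$ and $|\mathcal R|=O(\varepsilon\sqrt\ell\,W)$. For small $\ell_0$ this is at most $\gamma W$, and (7) becomes
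$$\frac{W^+-W}a\le-\gamma W-\Big(\tau-\frac a2\Big)\|P\|^2+a\tau\langle P,Q\rangle-\frac a{2\ell}\|Q\|^2. \tag{14}$$

*Case 1: $\ell=\ell_0(2\tau-1)$.* The last two terms of (14) sum to at most $\frac12a\ell\tau^2\|P\|^2\le(\tau-\frac12)\|P\|^2$. Thus $W^+\le(1-a\gamma)W$, and $\Gamma_{\rm SIE}\ge\gamma/2$.

*Case 2: $\ell=\ell_0\kappa^{-1/5}$.* Here $\ell^3=2\ell_0^{5/2}\gamma$. Let $W_0$ be the initial value of $W$, and define
$$R=4C_1\ell\sqrt{W_0},\qquad \psi(g)=\frac\tau2\big(\|g\|-R\big)_+^2,\qquad \mathcal V=W-\psi(g).$$
By (13), $W/2\le\mathcal V\le W$. For small $\ell_0$ we also have
$$\ell R^2=16C_1^2\ell^3W_0\le\gamma W_0/8 .$$

Consider a step from a state with $\mathcal V\le W_0$. Then $W\le2W_0$, so $\|Q\|\le R/2$. Write $P=P'+P''$, where $P'$ is the projection of $P$ onto the ball of radius $R$. The function $\psi$ is $\tau$-smooth, with $\nabla\psi(P)=\tau P''$. Therefore
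$$\frac{\psi(g)-\psi(P)}a\le-\tau\langle P'',Q\rangle+\frac{a\tau}2\|Q\|^2 .$$
Add this to (14), and use $\frac12\le\tau\le1$ and $\ell\le\frac12$:
$$\frac{\mathcal V^+-\mathcal V}a\le-\gamma W-(1-a)\Big(\frac{\|P\|^2}2+\tau\langle P'',Q\rangle\Big)+a\Big(\tau\langle P',Q\rangle-\frac{\|Q\|^2}{4\ell}\Big).$$
We have $\|P''\|\,\|Q\|\le(\|P\|-R)_+R/2\le\|P\|^2/2$, so the middle term is nonpositive. The last term is at most $\ell R^2$. Hence
$$\mathcal V^+\le(1-a\gamma)\mathcal V+a\gamma W_0/8 .$$
In particular $\mathcal V^+\le W_0$, so the estimate holds at every step by induction. Iterating it gives
$$W_k\le\Big(\frac14+\frac74e^{-\gamma T_k}\Big)W_0 .$$

Thus $W$ never exceeds $2W_0$, and it is at most $W_0/2$ at the first index with $T_k\ge2/\gamma$. At that index $T_k\le2/\gamma+1\le3/\gamma$. Repeat the argument from there, with a new value of $R$. This yields $\Gamma_{\rm SIE}\ge(\gamma\log2)/6$. ∎
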